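\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\De}{D_{\mathrm e}}
\newcommand{\Da}{D_{\mathrm{ARL}}}
\newcommand{\Df}{D_{\mathrm{FHI}}}
\newcommand{\Cu}{\mathsf C}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A quadratic price for \(e\)-detectors under unspecified dependence}
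\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding an e-detector at \(b\) guarantees an average run length (ARL) of at least \(b\), and in regular i.i.d.\ problems this costs nothing to first order in detection delay. We prove lower bounds for pre-change classes that require independence only within prescribed sets of observations, such as arbitrarily coupled i.i.d.\ streams or pairwise independent data. Consider any translation-invariant class of this kind other than full independence, with continuous marginals and joint densities, and any i.i.d.\ post-change law with a density. The best Lorden delay of a nonrandomized e-detector at threshold \(b\), in the data filtration, is the smaller of \(b\) and the best delay at ARL \(b^2\), up to constant factors in delay and scale. For arbitrarily coupled Gaussian streams with a known mean shift in one stream, the optimum is within \(o(1)\) of the delay of CUSUM at ARL \(b^2/2\). To first order, this is twice the optimum under ARL control. The factor two persists for discrete streams, randomized detectors and Pollak's criterion. Under pairwise independence, for a change with likelihood ratio at most two, delay of order \(\sqrt b\) is compatible with both ARL and fixed-horizon false-alarm control, whereas every e-detector has delay at least of order \(b\).
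\end{abstract}

\noindent\textbf{Keywords:} arbitrary dependence; average run length; change detection; e-detector; limited independence; minimax lower bound; optional stopping.

\section{Introduction}\label{sec:intro}

A representation theorem identifies the procedures that a formalism can express. It leaves open how much is lost by giving up all the others. We determine this loss for e-detectors when the dependence between observations is left partly unspecified.

An e-detector \citep{shin2024} is a nonnegative adapted process with \(M_0=0\) and \(\E_P[M_\tau]\leq\E_P[\tau]\) for every pre-change law \(P\) and stopping time \(\tau\). \citet{ramdas2026a} calls such processes \emph{strong} e-detectors, and proves that their level-\(b\) crossing times are exactly the alarm times with
\begin{equation}\label{eq:ohi}
P(T\leq\sigma)\leq\E_P[\sigma]/b
\qquad\text{for every pre-change law }P\text{ and stopping time }\sigma.
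\end{equation}
This optional-horizon inequality implies the ARL bound \(\E_P[T]\geq b\) and the \emph{fixed-horizon inequality} (FHI)
\begin{equation}\label{eq:fhi}
P(T\leq n)\leq n/b\qquad(n\geq1).
\end{equation}
The FHI already excludes procedures that buy a long mean run length with a heavy right tail. For i.i.d.\ pre-change classes, under a countability condition on the alternatives, the further step from \eqref{eq:fhi} to \eqref{eq:ohi} is free to first order \citep{ramdas2026b}. The representation theorem, however, makes no independence assumption, and tolerance of unknown dependence is a main reason to use e-values. We therefore ask:

\begin{quote}
When the pre-change class leaves some dependence unspecified, how much slower is the best e-detector than the best rule with ARL and fixed-horizon control?
\end{quote}

We answer this for \emph{marginal models}, in which prescribed sets of observations are independent with known continuous marginals, and the joint density is otherwise free. Write \(\De\), \(\Df\) and \(\Da\) for the optimal Lorden delays of nonrandomized rules under \eqref{eq:ohi}, \eqref{eq:fhi} and ARL control, against an i.i.d.\ post-change law with a density. Let \(r\) be the least number of consecutive observations whose joint law the model leaves undetermined. If \(r<\infty\) and \(\De(b)=o(b)\), our main result (Theorem~\ref{thm:main}) gives
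\begin{equation}\label{eq:intro-main}
(1-o(1))\,\Df\!\left(\frac{(1-o(1))\,b^2}{2r}\right)
\leq\De(b)\leq
\Df\!\left(\frac{b(b+1)}2\right).
\end{equation}
Moreover, \(\Da(B/2)\leq\Df(B)\leq\Da(B)\) at every scale \(B\). Thus an e-detector that advertises ARL \(b\) must incur the delay of an ARL of order \(b^2\). The lower bound applies however the e-detector is constructed, and however slight the relaxation of independence, once \(b\) is large compared with \(r\). Table~\ref{tab:main} lists some consequences.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Pre-change class & ARL and FHI at \(b\) & E-detector at \(b\)\\
\midrule
Gaussian streams, arbitrary coupling & \(\Cu(b)\) & \(\Cu(b^2/2)+o(1)\)\\
Stationary \(m\)-dependent couplings, \((\log b)^2\ll m\ll b\) & \(\Cu(b)\) & \(\Cu(bm)+o(1)\)\\
\(2k\)-wise independent observations & \(\asymp b^{1/(k+1)}\) & \(\asymp b^{2/(k+1)}\)\\
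Pairwise independent observations & \(\asymp\sqrt b\) & \(\asymp b\)\\
\bottomrule
\end{tabular}
\caption{Optimal Lorden delays of nonrandomized rules. The first two rows concern a known Gaussian mean shift in one of at least two streams, and \(\Cu(B)\) is the delay of CUSUM at ARL \(B\), which grows like \(\log B\). The last two rows concern a fixed change with likelihood ratio at most two.}
\label{tab:main}
\end{table}

The proof has two parts. First, a marginal model contains laws, close to any given one, under which the first \(r\) observations reveal the best time to stop. This forces an e-detector to lie below elapsed time plus a multiple of a nondecreasing e-process, and so makes false alarms before time \(b/2\) very rare. Second, we convert protection over this short initial period into protection over periods of order \(b^2\). We find a history after which the rule behaves well under all null laws at once, and run overlapping copies of the rule from that history.

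Section~\ref{sec:background} gives definitions and earlier work. Sections~\ref{sec:collapse} and~\ref{sec:main} carry out the two parts of the proof. Section~\ref{sec:kwise} treats limited independence, Section~\ref{sec:streams} treats dependent streams, and Section~\ref{sec:discussion} discusses implications and limits.

\section{Background, notation, and related work}\label{sec:background}

\subsection{Marginal models}

At time \(n\in\N=\{1,2,\ldots\}\) we observe \(X_n=(X_{n,1},\ldots,X_{n,d})\). Except in Section~\ref{sec:discrete}, the coordinates have known continuous pre-change distributions, which we transform to be uniform on \([0,1)\). Let \(\lambda\) be the uniform law on \([0,1)^d\), and put \(P_\infty=\lambda^{\otimes\N}\) and \([n]=\{1,\ldots,n\}\). We use the data filtration \(\cF_n=\sigma(X_1,\ldots,X_n)\). Since \(\cF_0\) is trivial, a stopping time is either identically zero or always positive. An \emph{alarm time} is a stopping time with values in \(\N\cup\{\infty\}\). Rules and e-detectors are nonrandomized unless stated otherwise.

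\begin{definition}[Marginal model]\label{def:model}
Let \(\cJ\) be a family of finite subsets of \(\N\times[d]\) that contains the singletons, is closed under taking subsets, and is translation invariant: \(J\in\cJ\) if and only if \(J+(1,0)\in\cJ\). The associated \emph{marginal model} \(\cP\) consists of all laws under which
\begin{enumerate}[label=\textup{(\roman*)}]
\item \((X_1,\ldots,X_n)\) has a Lebesgue density for every \(n\);
\item for every \(J\in\cJ\), the coordinates indexed by \(J\) are independent and uniform.
\end{enumerate}
Its \emph{order} is \(r:=\inf\{n:[n]\times[d]\notin\cJ\}\).
\end{definition}

If \(r=\infty\), then \(\cP=\{P_\infty\}\). We write \(\cP_t\) for the set of laws of \((X_1,\ldots,X_t)\) under \(\cP\).

\begin{example}[Three marginal models]
In the \emph{stream model}, \(d\geq2\) and \(\cJ\) consists of the sets contained in a single stream. Each stream is i.i.d., the coupling between streams is arbitrary, and \(r=1\). For \(d=1\), the sets of size at most \(k\) give \(k\)-wise independence, and the subsets of \(k\) consecutive times give independence within windows. Both have \(r=k+1\).
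\end{example}

\subsection{False-alarm criteria and detection delay}

Call \(T\) \emph{strong at scale \(b\)} if it satisfies \eqref{eq:ohi} over the pre-change class. By Theorem~8.3 of \citet{ramdas2026a}, this holds if and only if \(T\) is the level-\(b\) crossing time of an e-detector, and in that case \(b\1\{T\leq n\}\) is one such e-detector. We take \(b\) to be a positive integer.

Fix a post-change law \(Q\ll\lambda\), and let \(P_\nu=\lambda^{\otimes(\nu-1)}\otimes Q^{\otimes\N}\). The delay of \citet{lorden1971} is
\[
\cD(T):=\sup_{\nu\geq1}\operatorname*{ess\,sup}\E_\nu\bigl[(T-\nu+1)^+\mid\cF_{\nu-1}\bigr]\geq1.
\]
It bounds the expected remaining time under \(Q\) after Lebesgue-almost every history. It therefore also applies after histories generated by a law in \(\cP\), or partly by \(Q\). The infima of \(\cD(T)\) over rules that satisfy \eqref{eq:ohi}, \eqref{eq:fhi} or \(\E_P[T]\geq b\), for every \(P\) in the class, are \(\De(b)\), \(\Df(b)\) and \(\Da(b)\). The last two are also used at noninteger scales.

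\subsection{Related work}

\citet{ramdas2026a} shows by example that ARL control and the FHI together do not imply \eqref{eq:ohi}, and that early information about the alarm can destroy strong validity. Those examples concern particular rules, and they are our starting point. The closest comparisons of \emph{optimal} delays are in \citet{ramdas2026c}, which follows \citet{yakir2008} in advocating ARL together with the FHI and represents this pair by \emph{moderate} e-detectors. In an experiment where no test has nontrivial power, that paper finds optimal delays \(2\), \((b+1)/2\) and \(b\) for ARL, moderate and strong validity. It also finds an additive gap of order \(\log\log b\) for an immediate change in coin tosses. To our knowledge, the results below give the first unbounded ratio between the strong and moderate optima, and the first gap between their leading constants when both are logarithmic. The same paper turns a fixed-horizon e-detector into an e-process by dividing by \(n(n+1)\). The easy upper bound in \eqref{eq:intro-main} is similar in spirit.

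The dependence of e-validity on the filtration is studied by \citet{choe2024}. \citet{dandapanthula2026} note that a streamwise e-detector can fail when other streams are observed, and their guarantees assume validity in the joint filtration. We quantify the cost of dropping that assumption.

Several proof ideas have precedents. Storing information in low-order digits is familiar from approximation results for couplings \citep{beiglbock2018}. We combine it with additive secret sharing in order to preserve the marginals. The expected maximum that results is the prophet's value of optimal stopping \citep{hill1992}, which also arises in a lower bound for certifying stopping policies from data \citep{wu2026}. Lemma~\ref{lem:history} uses a covering argument of the kind in \citet{katznelson1982}. Restarted copies of a rule go back to \citet{lorden1971}, and the change of measure over windows in Theorem~\ref{thm:discrete} follows \citet{lai1998}.

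\section{E-detectors collapse to e-processes}\label{sec:collapse}

Throughout this section \(\cP\) is a marginal model of order \(r<\infty\). We first show that a random time can be made into a stopping time by a small change of the null law.

\begin{lemma}[Revealing a random time]\label{lem:reveal}
Let \(P\in\cP\) and \(N\geq r\). Let \(\tau\in\{r,\ldots,N\}\) be a function of finitely many binary digits of \(X_1,\ldots,X_N\). There are laws \(R_j\in\cP\) and bounded stopping times \(\sigma_j\) such that \(R_j(\sigma_j=\tau)=1\) and
\begin{equation}\label{eq:setwise}
\E_{R_j}[g]\longrightarrow\E_P[g]
\qquad\text{for every bounded \(\cF_N\)-measurable }g.
\end{equation}
If \(r=1\) and \(P=P_\infty\), the laws \(R_j\) can be taken stationary and \(N\)-dependent.
\end{lemma}

Here a law is \emph{\(m\)-dependent} if \(\cF_n\) is independent of \(\sigma(X_t:t>n+m)\) for every \(n\).

\begin{proof}
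Fix \(s\) with \(2^s\geq N\), and take \(j\) so large that \(\tau\) uses only the first \(j\) digits of each coordinate. Draw \(X\sim P\) and construct \(Y\) digit by digit. The first \(j\) digits of \(Y_{n,i}\) are those of \(X_{n,i}\). The next \(rs\) digits form \(r\) groups \(U_{n,i}^1,\ldots,U_{n,i}^r\), read as integers modulo \(2^s\). Given \(X\), and independently for each \(n\geq1\), draw the \(rd\) groups \((U_{n+t-1,i}^t)_{t\in[r],\,i\in[d]}\) uniformly subject to
\begin{equation}\label{eq:shares}
\sum_{t=1}^r\sum_{i=1}^dU_{n+t-1,i}^t\equiv\tau(X_n,\ldots,X_{n+N-1})\pmod{2^s}.
\end{equation}
No group appears in two of these equations. All digits not yet assigned are independent fair bits. Let \(R_j\) be the law of \(Y\).

A set \(J\in\cJ\) contains no translate of \([r]\times[d]\), so it misses at least one summand of each equation \eqref{eq:shares}. Any proper subcollection of the summands is conditionally uniform. Hence the digits of \(Y_J\) beyond the \(j\)th are fair bits independent of \(X\). The first \(j\) digits of \(Y_J\) are also jointly uniform, because \(P\in\cP\). Thus \(Y_J\) is uniform. The finite-dimensional laws of \(Y\) have piecewise constant densities, so \(R_j\in\cP\).

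Equation \eqref{eq:shares} with \(n=1\) recovers \(\tau(Y)=\tau(X)\) from \(Y_1,\ldots,Y_r\). Let \(\sigma_j\) be the element of \(\{r,\ldots,N\}\) congruent to its left side, or \(r\) if there is none. This variable is \(\cF_r\)-measurable and at least \(r\), so it is a stopping time.

To prove \eqref{eq:setwise}, let \(p\) be the density of \(P\) on \(\cF_N\). Let \(p_j\) and \(g_j\) be the conditional expectations of \(p\) and \(g\), under \(P_\infty\), given the first \(j\) digits of all coordinates. These digits have the same law under \(R_j\) and \(P\), so \(\E_{R_j}[g_j]=\E_P[g_j]\). The density of \(R_j\) on \(\cF_N\) is constant on dyadic cells of depth \(j+rs\), and is therefore at most \(2^{rsdN}p_j\). Consequently
\[
\bigl|\E_{R_j}[g]-\E_P[g]\bigr|
\leq\E_\infty\bigl[(2^{rsdN}p_j+p)\,|g-g_j|\bigr]\longrightarrow0,
\]
since \(p_j\to p\) in \(L^1\) and \(g_j\to g\) boundedly and almost everywhere.

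When \(r=1\), the vector \(Y_n\) is a fixed function of \(X_n,\ldots,X_{n+N-1}\) and of noise that is i.i.d.\ over \(n\). This proves the last claim.
\end{proof}

Recall that an e-process is a nonnegative adapted process whose expectation is at most one at every stopping time, under every \(P\in\cP\).

\begin{theorem}[Collapse]\label{thm:collapse}
Every e-detector \(M\) for \(\cP\) satisfies
\begin{equation}\label{eq:collapse}
\E_P\Bigl[\sup_{n\geq r}(M_n-n)\Bigr]\leq0\qquad(P\in\cP).
\end{equation}
Hence there is a nondecreasing e-process \(E\) with \(M_n\leq n-r+rE_n\) for all \(n\geq r\). If \(r=1\), this domination is also sufficient for a nonnegative adapted \(M\) with \(M_0=0\) to be an e-detector.
\end{theorem}

\begin{proof}
Fix \(P\), \(N\geq r\) and \(K<\infty\), and put \(Z_n=(M_n\wedge K)-n\). For \(\tau\) as in Lemma~\ref{lem:reveal}, the e-detector property gives \(\E_{R_j}[Z_\tau]=\E_{R_j}[Z_{\sigma_j}]\leq0\). By \eqref{eq:setwise}, \(\E_P[Z_\tau]\leq0\).

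Let \(\tau^*\) be the first maximizer of \(Z_n\) over \(r\leq n\leq N\). Events depending on finitely many digits form an algebra that generates \(\cF_N\), so \(\tau\) can be chosen with \(P(\tau\neq\tau^*)\) arbitrarily small. Since \(Z_r,\ldots,Z_N\) are bounded, \(\E_P[Z_{\tau^*}]\leq0\). Letting \(K\to\infty\) gives
\begin{equation}\label{eq:collapse-N}
\E_P\Bigl[\max_{r\leq n\leq N}(M_n-n)\Bigr]\leq0,
\end{equation}
and monotone convergence in \(N\) gives \eqref{eq:collapse}.

Set \(E_n=r^{-1}\max_{r\leq t\leq n}(M_t-t+r)\) for \(n\geq r\), and \(E_n=0\) earlier. This process is nonnegative and nondecreasing, and its limit has mean at most one. Conversely, when \(r=1\), domination gives \(\E_P[M_\sigma]\leq\E_P[\sigma]-1+\E_P[E_\sigma]\leq\E_P[\sigma]\) for every integrable stopping time \(\sigma\geq1\).
\end{proof}

\begin{corollary}[Run-length laws]\label{cor:runlength}
If \(T\) is strong at scale \(b\), then
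\begin{equation}\label{eq:area}
\sum_{n=1}^bP(T\leq n)\leq r\qquad(P\in\cP).
\end{equation}
Conversely, for any pre-change class, \(T\) is strong at scale \(b\) if these sums are at most one. In particular, the FHI at scale \(b(b+1)/2\) suffices.
\end{corollary}

\begin{proof}
The sum equals \(\E_P[(b+1-T)^+]\). For \(M_n=b\1\{T\leq n\}\),
\[
r+\sup_{n\geq r}(M_n-n)=\bigl(b+r-(T\vee r)\bigr)^+\geq(b+1-T)^+,
\]
so \eqref{eq:collapse} implies \eqref{eq:area}. For the converse, take expectations in the pathwise inequality
\begin{equation}\label{eq:pathwise}
b\1\{T\leq\sigma\}\leq\sigma-1+(b+1-T)^+\qquad(\sigma\geq1).
\end{equation}
The last claim follows by summing the FHI.
\end{proof}

For the stream model, \eqref{eq:area} is an exact characterization. At \(b=1000\), it limits the probability of a false alarm by time \(500\) to \(1/501\), where the FHI allows \(1/2\).

\section{Threshold \texorpdfstring{\(b\)}{b} costs as much as ARL \texorpdfstring{\(b^2\)}{b squared}}\label{sec:main}

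Inequality \eqref{eq:area} says nothing about times after \(b\), and a strong rule can have ARL exactly \(b\). To compare optimal delays, we must therefore build a different rule from it. The next three lemmas hold in every marginal model, including \(\{P_\infty\}\).

\subsection{Restarting from a good history}

\begin{lemma}[Shifting and pasting]\label{lem:paste}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under \(P\in\cP\), the law of \((X_{n+1},X_{n+2},\ldots)\) belongs to \(\cP\).
\item Generate the data in consecutive blocks. Before each block, choose its length \(t\in\N\) and its law \(R\in\cP_t\) from a countable list, as a measurable function of the past. The resulting law belongs to \(\cP\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from translation invariance. In (b), multiplying the block densities, with a marginal density for the last incomplete block, gives a density on each \(\cF_n\).

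Fix \(J\in\cJ\). We claim that, given a history ending at a block boundary \(n\), the coordinates of \(J\) after time \(n\) are jointly uniform. This is vacuous for large \(n\), and we induct downward. The history determines the next pair \((t,R)\). The coordinates of \(J\) in \((n,n+t]\) are uniform under \(R\), because \(\cJ\) is closed under subsets and translations. By induction, the later ones are uniform given the history up to \(n+t\). This proves the claim, and the case \(n=0\) proves (b).
\end{proof}

\begin{lemma}[A good history or a bad law]\label{lem:history}
Let \(\cD(T)<\infty\), \(\rho>0\) and \(W\in\N\cup\{\infty\}\). At least one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some alarm time \(S\) has \(\cD(S)\leq\cD(T)\) and \(P(S\leq t)\leq\rho t\) for all \(P\in\cP\) and all integers \(1\leq t\leq W\).
\item There are \(P\in\cP\) and \(c>0\) such that, for all \(n\geq1\),
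\begin{equation}\label{eq:bad}
P(T<n+W)\geq c+\rho\,\E_P[T\wedge n].
\end{equation}
\end{enumerate}
In case \textup{(b)}, \(\E_P[T]<1/\rho\) and \(P(T<n+W)\geq\rho n/(1+\rho n)\).
\end{lemma}

\begin{proof}
Call a history \(h\) of length \(n\geq0\) \emph{alive} if \(T>n\) on it. For such \(h\), define the continuation \(T^h(x):=T(hx)-n\). By Fubini's theorem, \(\cD(T^h)\leq\cD(T)\) for almost every alive \(h\) of each length.

Suppose (a) fails. Then for almost every alive \(h\) there are a finite \(t\leq W\) and \(R\in\cP_t\) with
\begin{equation}\label{eq:violation}
R(T^h\leq t)>\rho t.
\end{equation}
Each \(\cP_t\) is separable in total variation and the inequality is strict. So one countable list of pairs \((t,R)\) suffices for all \(h\), and choosing the first suitable pair is measurable. On all other histories choose \((1,\lambda)\). Paste these choices by Lemma~\ref{lem:paste}. We obtain \(P\in\cP\), with block boundaries \(0=s_0<s_1<\cdots\). Since \(P\) has densities, the exceptional alive histories have probability zero. Thus
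\[
P(s_k<T\leq s_{k+1}\mid\cF_{s_k})\geq\rho\,(s_{k+1}-s_k)\1\{T>s_k\},
\]
with a surplus \(c>0\) when \(k=0\).

Multiply by \(\1\{s_k<n\}\), take expectations and sum over \(k\). The events on the left are disjoint, and each implies \(T<n+W\). The blocks counted on the right cover \([T\wedge n]\). This proves \eqref{eq:bad}. Letting \(n\to\infty\) gives \(\E_P[T]<1/\rho\). The final bound follows from \(\E_P[T\wedge n]\geq n\bigl(1-P(T<n+W)\bigr)\).
\end{proof}

\begin{lemma}[Overlapping copies]\label{lem:overlap}
Let \(W=L+G\) with \(L,G\in\N\). Suppose that \(\cD(S)\leq D<G\), and that \(P(S\leq t)\leq\rho t\) for all \(t\leq W\) and \(P\in\cP\). For each \(k\geq0\), run a copy of \(S\) on \(X_{kL+1},\ldots,X_{kL+W}\). Let \(T'\) be the first time at which any copy raises an alarm. Then
\[
P(T'\leq n)\leq\frac{\rho W}{L}\,n\quad(n\geq1,\ P\in\cP),
\qquad
\cD(T')\leq\frac{D}{1-D/G}.
\]
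\end{lemma}

\begin{proof}
Lemma~\ref{lem:paste}(a) and a union bound give
\[
P(T'\leq n)\leq\rho\sum_{k\geq0}\min\{W,(n-kL)^+\}
\leq\frac{\rho W}L\sum_{k\geq0}\min\{L,(n-kL)^+\}
=\frac{\rho W}L\,n.
\]
Now suppose that \(T'>n\) and that the observations after time \(n\) are i.i.d.\ \(Q\). The copy with index \(\lfloor n/L\rfloor\) has more than \(G\) observations left. Its remaining time to alarm, if it were never discarded, has conditional mean at most \(D\). Therefore, after almost every such history,
\[
\E[(T'-n)\wedge G\mid\cF_n]\leq D,
\qquad
\Pr(T'>n+G\mid\cF_n)\leq D/G,
\]
the second bound by Markov's inequality. Apply these bounds at \(n=\nu-1+iG\) for \(i\geq0\), which is permitted because \(Q\ll\lambda\). Summing gives \(\cD(T')\leq D\sum_{i\geq0}(D/G)^i\).
\end{proof}

\subsection{The minimax comparison}

\begin{theorem}[Quadratic price]\label{thm:main}
Let \(\cP\) be a marginal model of order \(r<\infty\), and let \(Q\ll\lambda\). For every \(\varepsilon\in(0,1/4)\) and every integer \(b\geq2r/\varepsilon\),
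\begin{equation}\label{eq:main}
\min\left\{\frac{\varepsilon^3b}2,\ (1-\varepsilon)\,\Df\!\left(\frac{(1-4\varepsilon)b^2}{2r}\right)\right\}
\leq\De(b)\leq
\min\left\{b,\ \Df\!\left(\frac{b(b+1)}2\right)\right\}.
\end{equation}
Moreover, for every \(B>0\),
\begin{equation}\label{eq:arl-fhi}
\Da(B/2)\leq\Df(B)\leq\Da(B).
\end{equation}
\end{theorem}

\begin{proof}
The FHI at scale \(B\) gives \(\E_P[T]\geq\sum_{n\geq0}(1-n/B)^+\geq B/2\), as noted by \citet{ramdas2026c}. If \(T\) has finite delay and ARL at least \(B\), apply Lemma~\ref{lem:history} with \(\rho=1/B\) and \(W=\infty\). Case (b) is impossible, and case (a) gives \(\Df(B)\leq\cD(T)\). This proves \eqref{eq:arl-fhi}.

The upper bound in \eqref{eq:main} follows from Corollary~\ref{cor:runlength}, which also shows that the rule \(T\equiv b\) is strong at scale \(b\).

For the lower bound, let \(T\) be strong at scale \(b\), and suppose that \(D:=\cD(T)\leq\varepsilon^3b/2\). Put
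\[
G=\lceil D/\varepsilon\rceil,\qquad
L=\lceil G/\varepsilon\rceil,\qquad
W=L+G,\qquad
\frac1\rho=\frac{(1-3\varepsilon)b^2}{2r}.
\]
Since \(D\geq1\) and \(\varepsilon<1/4\), we have \(G\leq5D/(4\varepsilon)\) and \(W\leq3G/(2\varepsilon)\). Hence \(W\leq2D/\varepsilon^2\leq\varepsilon b\). The assumption on \(b\) gives \(1/\rho+b\leq(1-2\varepsilon)b^2/(2r)\).

If case (b) of Lemma~\ref{lem:history} held, its law \(P\) would satisfy
\[
\sum_{n=1}^bP(T\leq n)
\geq\sum_{n=1}^{b-W+1}P(T<n+W)
\geq\sum_{n=1}^{b-W+1}\frac{n}{1/\rho+b}
>\frac{(1-\varepsilon)^2b^2}{2(1/\rho+b)}
\geq r,
\]
contrary to \eqref{eq:area}. So case (a) holds. Lemma~\ref{lem:overlap} then produces a rule with delay at most \(D/(1-\varepsilon)\) that satisfies the FHI at scale
\[
\frac{L}{\rho W}\geq\frac{1-\varepsilon}{\rho}\geq\frac{(1-4\varepsilon)b^2}{2r}.\qedhere
\]
\end{proof}

When \(\De(b)=o(b)\), letting \(\varepsilon\to0\) slowly gives \eqref{eq:intro-main}. For \(r=1\), the scales on its two sides agree asymptotically.

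\subsection{Randomized detectors}

A randomized rule may also use auxiliary variables that are independent of the data. Theorem~\ref{thm:collapse} does not extend to such rules, since an independent geometric alarm of mean \(b\) is strong at scale \(b\). The gain in delay is nevertheless limited.

\begin{lemma}[Removing randomization]\label{lem:derandomize}
Let \(T\) be randomized and strong at scale \(b\), and let \(q\in(0,1)\). Put \(\pi_n=\Pr(T\leq n\mid X)\) and \(T_q=\inf\{n\geq1:\pi_n\geq q\}\). Then \(T_q\) is nonrandomized and strong at scale \(qb\), and \(\cD(T_q)\leq\cD(T)/(1-q)\).
\end{lemma}

\begin{proof}
The variable \(\pi_n\) is a function of \(X_1,\ldots,X_n\) that does not depend on their law. For every integrable \((\cF_n)\)-stopping time \(\sigma\),
\[
qP(T_q\leq\sigma)\leq\E_P[\pi_\sigma]=P(T\leq\sigma)\leq\E_P[\sigma]/b.
\]
For the delay, note that \(\E[(T-n)^+\mid X]=\sum_{t\geq n}(1-\pi_t)\geq(1-q)(T_q-n)^+\).
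\end{proof}

\section{Limited independence squares the delay}\label{sec:kwise}

When the optimal delay grows like a power of the ARL, Theorem~\ref{thm:main} doubles the exponent, up to a maximum of one. We use the following fact from \citet{alon1986}: for \(n\geq2\), there are \(n\) fair bits that are \(2k\)-wise independent and whose joint law has at most \(2(2n)^k\) support points.

\begin{theorem}[Polynomial separation]\label{thm:kwise}
Fix \(k\geq1\), and let \(\cP\) be the \(2k\)-wise independent model with \(d=1\). Suppose that \(Q\neq\lambda\) and \(dQ/d\lambda\leq2\). As \(b\to\infty\),
\[
\Da(b)\asymp b^{1/(k+1)},\qquad\De(b)\asymp b^{2/(k+1)},
\]
with constants depending on \(k\) and \(Q\). The first rate is attained by a rule with both ARL and FHI control at scale \(b\). The second is unchanged if randomization is allowed.
\end{theorem}

\begin{proof}
Choose a set \(H\) with \(Q(H)-\lambda(H)=2\gamma>0\). Divide time into blocks of length \(n\), and raise an alarm at the end of the first block in which the frequency of \(H\) exceeds \(\lambda(H)+\gamma\). Under \(P\in\cP\), the count in a block has the same \(2k\)th central moment as a binomial variable, namely \(O(n^k)\). Each block therefore triggers with probability at most \(Cn^{-k}\), and the FHI holds at scale \(n^{k+1}/C\). For large \(n\), a full post-change block triggers with probability at least \(1/2\), so the delay is at most \(3n\). Taking \(n=\lceil(2Cb)^{1/(k+1)}\rceil\) gives the FHI at scale \(2b\), and hence both guarantees at scale \(b\).

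Conversely, let \(\cD(T)=D<\infty\) and \(n=\lceil2D\rceil\). Take \(n\) bits as above. After flipping a fixed subset of them, the all-zero word has probability at least \(1/(2(2n)^k)\). Given the bits, draw the observations independently, from \(Q\) where the bit is zero and from \(2\lambda-Q\) where it is one. The resulting law \(R\) belongs to \(\cP_n\) and satisfies \(R\geq Q^{\otimes n}/(2(2n)^k)\). Independent blocks with law \(R\) give some \(P\in\cP\).

After almost every alive history, \(T\) stops within \(n\) steps with \(Q^{\otimes n}\)-probability at least \(1/2\). Under \(P\), each block thus has conditional alarm probability at least \(1/(4(2n)^k)\). Hence \(\E_P[T]\leq4n(2n)^k\), which proves the rate for \(\Da\).

The rate for \(\De\) now follows from Theorem~\ref{thm:main} with \(\varepsilon=1/8\), because \(2/(k+1)\leq1\). Lemma~\ref{lem:derandomize} with \(q=1/2\) extends it to randomized rules.
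\end{proof}

For \(k=1\), a simple frequency chart detects the change in time of order \(\sqrt b\). No e-detector improves by more than a constant factor on ignoring the data and stopping at time \(b\).

\section{Dependent streams double the delay}\label{sec:streams}

\subsection{The Gaussian optimum up to a vanishing error}

Consider the stream model with \(N(0,1)\) marginals. Under \(P_\nu\), the streams are independent and the first changes to \(N(\theta,1)\), where \(\theta\neq0\) is known. Put \(I=\theta^2/2\). Let \(S_B\) be the CUSUM rule on the first stream with ARL exactly \(B>1\), and let \(\Cu(B)=\cD(S_B)\). We use two classical results.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item Every rule with \(\E_\infty[T]\geq B\) has \(\cD(T)\geq\Cu(B)\) \citep{moustakides1986}.
\item For a constant \(c_\theta\), we have \(\Cu(B)=I^{-1}\log B+c_\theta+o(1)\) as \(B\to\infty\) \citep[Section~8.2]{tartakovsky2014}.
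\end{enumerate}
The rule \(S_B\) has the same null run-length law under every coupling. Its expected remaining run length is largest in its initial state, so \(B\leq n+BP(S_B>n)\). Hence \(S_B\) satisfies the FHI at scale \(B\).

We can also measure how the price depends on the range of dependence. For \(m\in\N\), let \(\cP^{(m)}\) consist of the stationary \(m\)-dependent laws in the stream model. Let \(\cP^{(\infty)}\) be the whole stream model.

\begin{theorem}[Sharp price for Gaussian streams]\label{thm:gaussian}
Let \(m=m(b)\in\N\cup\{\infty\}\) satisfy \(m/(\log b)^2\to\infty\). Put
\[
N=m\wedge b,\qquad\Lambda=\sum_{n=1}^N(b+1-n).
\]
For the pre-change class \(\cP^{(m)}\), as \(b\to\infty\),
\[
\Da(b)=\Cu(b),\qquad\De(b)=\Cu(\Lambda)+o(1).
\]
In particular, \(\De(b)=\Cu(b^2/2)+o(1)\) if \(m\geq b\), and \(\De(b)/\Da(b)\to1+a\) if \(m=\lceil b^a\rceil\) with \(0<a\leq1\).
\end{theorem}

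\begin{proof}
The formula for \(\Da\) follows from (C1) and the validity of \(S_b\) under every coupling. For \(\De\), fix \(\eta>0\) and choose integers \(G,L\) with \((\log b)^2=o(G)\), \(G=o(L)\) and \(L=o(N)\). Put \(W=L+G\), and note that \(bN/2\leq\Lambda\leq bN\).

\emph{Lower bound.} Let \(T\) be strong at scale \(b\). We may assume that \(\cD(T)\leq\Cu(\Lambda)=O(\log b)\). For \(P=P_\infty\), the proof of \eqref{eq:collapse-N} uses validity only under stationary \(N\)-dependent laws, and these belong to \(\cP^{(m)}\). Applied to \(b\1\{T\leq n\}\), it gives
\begin{equation}\label{eq:short-area}
1\geq\E_\infty\bigl[(b+1-T)^+\1\{T\leq N\}\bigr]
=\sum_{n=1}^NP_\infty(T\leq n)+(b-N)P_\infty(T\leq N).
\end{equation}
Apply Lemma~\ref{lem:history} to the model \(\{P_\infty\}\), with \(\rho=(1+\eta)/\Lambda\). In case (b), we would have \(P_\infty(T\leq n)\geq\rho(n-W)/(1+\rho N)\) for \(n\leq N\). The right side of \eqref{eq:short-area} would then be at least
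\[
\frac{\rho(\Lambda-bW)}{1+\rho N}=1+\eta-o(1).
\]
So case (a) holds for large \(b\). Lemma~\ref{lem:overlap} gives a rule \(T'\) with \(\cD(T')\leq\cD(T)+o(1)\), because \(\cD(T)^2/G\to0\).

Under \(P_\infty\), copy \(k\) raises an alarm with probability at most \(\rho W\), independently of \(\cF_{kL}\). If \(\E_\infty[T']<\infty\), it follows that
\[
1\leq\rho W\sum_{k\geq0}P_\infty(T'>kL)\leq\rho W\bigl(\E_\infty[T']/L+1\bigr).
\]
In either case \(\E_\infty[T']\geq(1-o(1))\Lambda/(1+\eta)\). By (C1) and (C2),
\[
\cD(T)\geq\Cu(\Lambda)-I^{-1}\log(1+\eta)-o(1).
\]

\emph{Upper bound.} If \(m\geq b\), then \(\Lambda=b(b+1)/2\), and \(S_\Lambda\) is strong at scale \(b\) by Corollary~\ref{cor:runlength}. Suppose now that \(m<b\), so that \(N=m\). Put \(B=(1+\eta)\Lambda\), and apply Lemma~\ref{lem:overlap} to \(S_B\) in the stream model. The resulting rule \(T'\) has delay at most \(\Cu(B)+o(1)\) and satisfies \(P(T'\leq n)\leq\rho'n\), where \(\rho'=W/(LB)\). We show that it is strong at scale \(b\) for large \(b\).

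Fix \(P\in\cP^{(m)}\) and an integrable stopping time \(\sigma\geq1\), and put \(m'=m+L+W\). An alarm in \((m',\sigma]\) comes from a copy with \(kL>m+L\) and \(\sigma>kL\). The observations used by copy \(k\) are independent of \(\{\sigma>kL-m\}\), by \(m\)-dependence. Therefore
\begin{equation}\label{eq:late}
P(m'<T'\leq\sigma)\leq\frac WB\sum_{k:\,kL>m+L}P(\sigma>kL-m)\leq\rho'\,\E_P[\sigma].
\end{equation}

For earlier alarms, define \(b'\) by \(1/b'=1/b-\rho'\). Since \(b\rho'=O(1/N)\), we have \(b'=(1+o(1))b\). Let \(w(n)=(b'+1-n)^+\1\{n\leq m'\}\). As in \eqref{eq:pathwise},
\[
b'\1\{T'\leq\sigma\wedge m'\}\leq\sigma-1+w(T').
\]
The function \(w\) is nonincreasing, so summation by parts and the FHI give
\[
\E_P[w(T')]\leq\rho'\sum_{n\geq1}w(n)
\leq\rho'\bigl(\Lambda+N(b'-b)+(L+W)b'\bigr)
=\frac{1+o(1)}{1+\eta}.
\]
This is at most one for large \(b\), and then \(P(T'\leq\sigma\wedge m')\leq\E_P[\sigma]/b'\). Adding \eqref{eq:late} proves \eqref{eq:ohi}. Hence \(\De(b)\leq\Cu(\Lambda)+I^{-1}\log(1+\eta)+o(1)\). Finally, let \(\eta\downarrow0\) in both bounds.
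\end{proof}

\subsection{Discrete data, randomization, and Pollak's criterion}\label{sec:discrete}

Lemma~\ref{lem:reveal} uses digits of arbitrarily high order, so one might suspect that the factor two is an artifact of infinite precision. A different coupling shows that it is present even for two streams of coin tosses. It also holds for the smaller delay \(\sup_\nu\E_\nu[T-\nu+1\mid T\geq\nu]\) of \citet{pollak1985}.

\begin{theorem}[Factor two for general streams]\label{thm:discrete}
Let \(d\geq2\). Let \(F_1,\ldots,F_d\) be probability laws such that \(F_1\) and \(F_2\) each have an event of probability strictly between zero and one. Let the pre-change class contain all laws under which stream \(i\) is i.i.d.\ \(F_i\) for every \(i\). Under \(P_\nu\), let the streams be independent and let the first change to \(Q_1\), where \(I=\mathrm{KL}(Q_1\|F_1)\in(0,\infty)\). Among possibly randomized rules that are strong at scale \(b\), the optimal Lorden and Pollak delays are both
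\[
(2+o(1))\,\frac{\log b}{I}.
\]
Delay \((1+o(1))I^{-1}\log b\) is attainable with ARL and FHI control at scale \(b\).
\end{theorem}

\begin{proof}
CUSUM on the first stream, with likelihood-ratio threshold \(B\), has Lorden delay \((1+o(1))I^{-1}\log B\) \citep{lorden1971}. Its statistic is an e-detector in the filtration of that stream \citep{shin2024}, so it has ARL and FHI control at scale \(B\) under every coupling. Taking \(B=b\) proves the last claim. Taking \(B=b(b+1)/2\) and using \eqref{eq:pathwise} proves the upper bound. It remains to bound Pollak's delay from below. Write \(P_\infty\) for the independent coupling.

\emph{Step 1: early false alarms.} We show that a nonrandomized \(T\) that is strong at a large integer scale \(b\) satisfies
\begin{equation}\label{eq:early}
P_\infty(T\leq b/2)\leq C(\log b)/b,
\end{equation}
where \(C\) depends only on \(F_1\) and \(F_2\).

In each of the first two streams, record the indicators of the nontrivial event at times \(1,\ldots,\ell\). For some \(\ell=O(\log b)\), every word has probability at most \(1/b\). Greedy grouping divides the words into at most \(b\) classes of probability at most \(2/b\) each. Let \(U,V\in\mathbb Z/b\mathbb Z\) be the class labels for the two streams. Put \(N=\lfloor b/2\rfloor\geq\ell\). For \(\kappa\in\mathbb Z/b\mathbb Z\), define
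\[
\Phi_\kappa=\{U+V=\kappa\},\qquad
\mu_\kappa(\cdot)=\frac b4\,P_\infty\bigl(\,\cdot\cap\Phi_\kappa\cap\{T\leq N\}\bigr),
\]
and let \(u_\kappa\) be the total mass of \(\mu_\kappa\).

Regard the data as a pair: the first stream, and all the others. Given either member of the pair, \(\Phi_\kappa\) has \(P_\infty\)-probability at most \(2/b\). So each of the two marginals of \(\mu_\kappa\) is at most half of the corresponding marginal of \(P_\infty\). Subtracting leaves nonnegative measures \(\mu'\) and \(\mu''\), each of mass \(1-u_\kappa\geq1/2\). The law
\[
P=\mu_\kappa+\frac{\mu'\otimes\mu''}{1-u_\kappa}
\]
has the same two marginals as \(P_\infty\). It therefore belongs to the pre-change class, and \(\mu_\kappa\leq P\leq\mu_\kappa+2P_\infty\).

Apply \eqref{eq:ohi} under \(P\), with \(\sigma=N\) on \(\Phi_\kappa\) and \(\sigma=\ell\) elsewhere:
\[
bu_\kappa\leq\E_P[\sigma]\leq\ell+N\bigl(u_\kappa+2P_\infty(\Phi_\kappa)\bigr)\leq\ell+bu_\kappa/2+2.
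\]
Thus \(u_\kappa\leq2(\ell+2)/b\). Since \(\sum_\kappa u_\kappa=(b/4)P_\infty(T\leq N)\), we obtain \(P_\infty(T\leq N)\leq8(\ell+2)/b\). This is \eqref{eq:early}.

\emph{Step 2: change of measure.} Let \(T\) be possibly randomized and strong at scale \(b\), and put \(q=1/\log b\). The proof of Lemma~\ref{lem:derandomize} applies unchanged, so \(T_q\) is strong at scale \(b_1=\lfloor qb\rfloor\). Fix \(\delta\in(0,1)\), and let \(t=\lfloor(2-2\delta)I^{-1}\log b\rfloor\).

There are \(b^{1-o(1)}\) disjoint windows of length \(t\) before time \(b_1/2\). By \eqref{eq:early}, one of them, say \((n,n+t]\), satisfies
\[
P_\infty(n<T_q\leq n+t)\leq b^{-2+o(1)},\qquad P_\infty(T_q\leq n)=o(1).
\]
Let \(Z\) be the log-likelihood ratio of the observations in this window. For a change at \(\nu=n+1\),
\[
P_\nu(T_q\leq n+t)
\leq P_\infty(T_q\leq n)+b^{2-\delta}P_\infty(n<T_q\leq n+t)+P_\nu\bigl(Z>(2-\delta)\log b\bigr).
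\]
The last term tends to zero by the law of large numbers, so the right side is \(o(1)\). Hence
\[
P_\nu(T\leq n+t)=\E_\nu[\pi_{n+t}]\leq q+P_\nu(T_q\leq n+t)=o(1).
\]
Pollak's delay is therefore at least \((1-o(1))t\), uniformly in \(T\). Let \(\delta\downarrow0\).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Consequences for monitoring many streams}

If only one stream can change, the user can avoid the price by never looking at the others. This option disappears when all streams must be monitored, and Theorem~\ref{thm:discrete} then applies to a change in each nondegenerate stream.

The bound also covers the error-over-patience criterion of \citet{dandapanthula2026}, which requires the false discovery rate at each stopping time \(\tau\) to be at most \(\E[\tau]/b\). Let \(T\) be the time of the first declaration. Under the global null, the choice \(\tau=T\wedge\sigma\) shows that \(T\) satisfies \eqref{eq:ohi}. Any procedure that meets this criterion under all couplings must therefore pay the factor two. Their assumption of validity in the joint filtration cannot be removed without a first-order loss.

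\subsection{What the lower bounds leave open}

The price comes from dependence across time that the model fails to exclude. If the conditional law of each coordinate given the joint past is specified, likelihood-ratio e-detectors remain valid and our bounds do not apply. Nor do they apply if horizons are restricted to a coarser filtration, such as the one generated by the alarm.

For \(r>1\), the two scales in \eqref{eq:intro-main} differ by a factor \(r\), and we have not identified the exact constant. The \(o(1)\) accuracy of Theorem~\ref{thm:gaussian} is proved only for nonrandomized rules. For Pollak's criterion we treat only streams, because Lemma~\ref{lem:history} needs a delay bound after almost every history.

\section{Conclusion}

In a marginal model of finite order, a nonrandomized e-detector is bounded, from time \(r\) on, by elapsed time plus a multiple of a nondecreasing e-process. Its optimal Lorden delay at threshold \(b\) is consequently governed by the ARL problem at scale \(b^2\), until that delay becomes comparable to \(b\). This doubles the logarithmic delay for arbitrarily coupled streams and squares the polynomial delay in our limited-independence examples. The first-order efficiency of e-detectors in i.i.d.\ problems therefore does not extend to the generality in which their representation theorem holds, even against competitors that control false alarms at every fixed horizon.

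\end{document}
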